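\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Hard Thresholding Inpaints Holes of Any Shape]{Singular Tube Hard Thresholding Inpaints Holes of Any Shape in Repetitive Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tensor completion, tubal rank, hard thresholding, deterministic sampling, image inpainting.}

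\begin{document}

\begin{abstract}
Iterative singular tube hard thresholding (ISTHT) has been observed to fill large holes in repetitive color images almost perfectly, although such measurements are not random and satisfy no restricted isometry property. In this paper, we develop a global convergence theory for this setting. We allow any dense, well-connected set of observed pixels, and any image whose singular vectors are evenly distributed relative to that set. If the tubal rank is raised one unit at a time, hard thresholding from zero reaches relative error $\eta$ in $O(\log(1/\eta))$ iterations and is stable under arbitrary noise. The iteration count depends on neither the size nor the condition number of the image. The original fixed-rank algorithm converges linearly when the condition number is below a threshold determined by the hole. This threshold is sharp for rectangular holes, and a swamp occurs above it. For tubal rank one, connectivity alone suffices. The results cover holes on which tensor nuclear norm minimization provably fails.
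\end{abstract}

\maketitle

\section{Introduction}
Color images and videos are naturally stored as third-order tensors, and parts of them are often occluded or lost. The t-product and the associated t-SVD \cite{KM} give a convenient low-rank model for such data, since a best approximation of prescribed tubal rank can be computed from a Fourier transform and a few matrix SVDs. Recovery methods built on this model either minimize the tensor nuclear norm \cite{ZA} or keep the tubal rank of every iterate small \cite{LAAW,GLMNQ}.

The simplest method of the second kind is the iterative singular tube hard thresholding (ISTHT) algorithm of Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ}, which alternates a gradient step with a truncated t-SVD. They removed an $80\times80$ square from a $128\times128$ checkerboard and from a $200\times200$ facade. ISTHT restored the two images with relative errors of about $10^{-8}$ and $10^{-12}$, while patch-based inpainting left errors above $10^{-2}$. For the facade they also reported a swamp, that is, a long period of little progress. Their convergence theory does not apply to either experiment. It assumes tubal-rank restricted strong convexity, which fails as soon as one pixel is missing.

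Global guarantees for completion by hard thresholding \cite{JN,DC}, like the tensor completion results in \cite{ZA,LAAW}, assume randomly placed samples. For a fixed sampling pattern, hard thresholding is known to converge from a small neighborhood of the solution \cite{VCR}. Deterministic guarantees for nuclear norm minimization require a well-connected pattern with equal or similar degrees \cite{BJ,LMSH}; in \cite{BJ}, the second singular value of the pattern must be $O(1/r)$ times the first. A large hole violates these conditions. Chatterjee \cite{Cha} showed that a pattern with a hole of positive area cannot stably determine all bounded low-rank matrices, so some assumption on the image is unavoidable.

More general patterns have been handled by other means. Highly connected patterns determine generic matrices uniquely \cite{GJJV}, and debiased projections give weighted error bounds \cite{FNPPW}. In factor analysis, estimators have been built from fully observed blocks \cite{BN} and from pairwise complete covariances \cite{XP,ZWS}. Rank-one problems on connected patterns can be solved by semidefinite programming \cite{CD} and, in the positive symmetric case, by factored gradient descent \cite{MOSS}. These results do not describe what hard thresholding does inside a hole.

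In this paper, we analyze it from the zero initialization. We assume that the observed pixels form a dense, well-connected pattern (Definition~\ref{def:mask}). For example, the hole may have any shape and cover $99\%$ of the image as long as it avoids a margin, although no row or column needs to be complete in general. We also assume that the image is repetitive (Definition~\ref{def:rep}). This holds for fine periodic textures, and for almost every ordering of the rows and columns of a large incoherent tensor of bounded tubal rank. Our main result, Theorem~\ref{thm:main}, concerns ISTHT run for $T$ iterations at each of the tubal ranks $1,2,\ldots,r$. If $\cX$ has tubal rank at most $r$ and is observed with noise $\cE$, then
\[
\norm{\cX^{rT}-\cX}\le Ce^{-cT}\norm{\cX}+C\sqrt T\,\norm{\cE},
\]
where $c$ and $C$ depend only on $r$ and the connectivity. For the fixed-rank algorithm, we define a number $\theta>1$ from the hole alone and prove linear convergence when the Fourier slices have condition numbers below $\theta$ (Theorem~\ref{thm:fixed}). For rectangles we compute $\theta$, show that it is sharp, and bound the length of the swamp from below (Theorem~\ref{thm:rect}). For tubal rank one, no repetitiveness is needed (Theorem~\ref{thm:one}). Finally, tensor nuclear norm minimization fails on repetitive images once a square hole is more than half as wide as the image (Theorem~\ref{thm:tnn}).

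The proofs rest on two observations. First, an entropy function whose gradient is tangent to the set of rank-one matrices controls the rank-one iteration globally. Second, on a repetitive image the iteration splits into copies of the rank-one iteration for the \emph{constant} image, which interact only by competing for the available rank. The second observation is in the spirit of homogenization. Raising the rank in stages to remove the condition number is an idea of Jain and Netrapalli \cite{JN}, who used it for random sampling. Our notion of repetitiveness is related to the strong incoherence condition in \cite{BJ} and the moment conditions in \cite{XP}.

Section~\ref{sec:pre} fixes notation and introduces the two assumptions. Section~\ref{sec:alg} states the algorithms, and Section~\ref{sec:cnvg} proves their convergence. Section~\ref{sec:rect} treats rectangular holes, and Section~\ref{sec:con} lists what remains open.

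\section{Preliminaries}\label{sec:pre}
This section collects two facts about truncation and then defines the masks and images under study.

\subsection{Tensor Algebra}
For $\cX\in\mathbb{R}^{n_1\times n_2\times n_3}$, the \emph{Fourier slices} are the $n_3$ complex $n_1\times n_2$ frontal slices of its discrete Fourier transform along the third dimension. The tubal rank is their largest rank. Let $H_k$ truncate a matrix SVD to its $k$ leading terms, with ties broken arbitrarily. The singular tube hard thresholding operator $\cH_k$ applies $H_k$ to each Fourier slice, with conjugate choices on conjugate slices \cite{KM,GLMNQ}.

Throughout, \emph{sums over rows or columns of an image are replaced by averages}. Thus
\[
\ip AB=\avg_{i,j}\overline{A_{ij}}B_{ij},\qquad \norm A^2=\ip AA,\qquad (Ag)_i=\avg_jA_{ij}g_j,\qquad \norm g^2=\avg_j|g_j|^2 .
\]
The singular values $s_1(A)\ge s_2(A)\ge\cdots$ are the usual ones divided by $\sqrt{n_1n_2}$. The matrix $fg^*$ has entries $f_i\overline{g_j}$, the all-ones matrix $J$ has $s_1(J)=1$, and $\circ$ is the entrywise product. For $r\times r$ matrices and vectors of length $r$, $|\cdot|$ is the ordinary Frobenius norm. By Parseval's identity, the squared Frobenius norm $\norm\cX^2$ is a fixed multiple of the sum of $\norm X^2$ over the Fourier slices $X$.

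Part (a) below is the local concavity of the rank constraint; see \cite{BH}.

\begin{lemma}\label{lem:trunc}
Let $\rank A_1=k\ge1$, $A_1^*A_2=0$, $A_2A_1^*=0$ and $\omega=s_1(A_2)/s_k(A_1)$.
\begin{enumerate}
\item[(a)] If $\rank Y\le k$, then $2\re\ip{A_2}{Y}\le\omega\norm{Y-A_1}^2$.
\item[(b)] If $\omega<1$, then $\norm{H_k(A_1+A_2+E)-A_1}\le2\norm E/(1-\omega)$ for every $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) we may assume $\omega>0$. Since $A_1$ is a best rank-$k$ approximation of $A_1+A_2/\omega$, we have $\norm{A_2/\omega}^2\le\norm{A_1+A_2/\omega-Y}^2$. Expanding gives (a). For (b), let $\Delta$ be the difference to be bounded. From $\norm{A_2+E-\Delta}\le\norm{A_2+E}$ and (a) we get
$\norm\Delta^2\le2\re\ip{A_2+E}{\Delta}\le\omega\norm\Delta^2+2\norm E\norm\Delta$.
\end{proof}

\begin{lemma}\label{lem:near}
Let $\Sigma\in\mathbb{C}^{r\times r}$ have singular values $\sigma_1\ge\cdots\ge\sigma_r$, and put $\tau_k=\sum_{l>k}\sigma_l^2$. Suppose that $M=PMQ$ for orthogonal projections $P,Q$ of rank $k$, and that $|\Sigma-M|^2\le\tau_k+\zeta^2$. Then $S_\perp=(I-P)\Sigma(I-Q)$ satisfies
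\[
|\Sigma-M-S_\perp|\le2\zeta,\qquad s_l(M)=\sigma_l+O(\zeta)\quad(l\le k),\qquad s_l(S_\perp)=\sigma_{k+l}+O(\zeta)\quad(l\le r-k),
\]
with implied constants depending only on $r$.
\end{lemma}
\begin{proof}
Let $S=\Sigma-M$. Since $|(I-P)S|^2=|(I-P)\Sigma|^2\ge\tau_k$, we have $|PS|\le\zeta$. Similarly $|SQ|\le\zeta$, and the first claim follows. Weyl's inequality gives $s_l(S)\ge\sigma_{k+l}$, so $\sum_l(s_l(S)-\sigma_{k+l})^2\le|S|^2-\tau_k\le\zeta^2$. This proves the third claim. The singular values of $M+S_\perp$ are those of its two blocks, and when sorted they are within $2\zeta$ of the $\sigma_l$. Hence $s_l(M)\le\sigma_l+2\zeta$ and $\sum_{l\le k}s_l(M)=\sum_{l\le k}\sigma_l+O(\zeta)$, which imply the second claim.
\end{proof}

\subsection{Masks and Repetitive Tensors}
A mask $W\in\{0,1\}^{n_1\times n_2}$ marks the observed pixels, and $\cP_W$ sets every other tube to zero. Put $d_i=\avg_jW_{ij}$, $e_j=\avg_iW_{ij}$ and $w=\avg_{i,j}W_{ij}$. Note that $w\le s_1(W)\le\sqrt w$. The matrix $N_{ij}=W_{ij}/\sqrt{d_ie_j}$ has top singular value $1$, with singular vectors $\sqrt{d/w}$ and $\sqrt{e/w}$. Let $N_0=N-\sqrt d\sqrt e^{\,*}/w$.

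\begin{definition}\label{def:mask}
The mask $W$ is \textbf{$\alpha$-connected} if all $d_i,e_j\ge\alpha$ and $s_1(N_0)\le1-\alpha$.
\end{definition}

Every mask whose bipartite row--column graph is connected is $\alpha$-connected for some $\alpha>0$.

\begin{lemma}\label{lem:mask}
\textup{(a)} If a fraction $a>0$ of the rows and a fraction $a$ of the columns are fully observed, then $W$ is $a^2/2$-connected.

\textup{(b)} If $W$ is $\alpha$-connected, there are $m$ and $c>0$ depending only on $\alpha$ such that all entries of $(WW^*)^m$ and $(W^*W)^m$ are at least $c$.

\textup{(c)} If $W$ is $\alpha$-connected, $x,z$ are real vectors and $\lambda=\avg_id_ix_i/w$, then $\avg_{i,j}W_{ij}(x_i-z_j)^2\ge\alpha^2\norm{x-\lambda}^2$.
\end{lemma}
\begin{proof}
We use Doeblin's argument. Suppose that a symmetric matrix $B$ has a positive unit eigenvector $f$ with eigenvalue $\lambda>0$, and that $B\ge c\lambda ff^*$ entrywise. Then $B-c\lambda ff^*$ is nonnegative with positive eigenvector $f$, so the other eigenvalues of $B$ have modulus at most $(1-c)\lambda$. In (a), we have $(NN^*)_{ii'}\ge a\ge a^2\sqrt{d_id_{i'}}/w$, and hence $s_1(N_0)^2\le1-a^2$.

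For (b), the rows of $N_0$ have squared norm at most $1/\alpha$. So the entries of $(NN^*)^m=\sqrt d\sqrt d^{\,*}/w+(N_0N_0^*)^m$ are at least $\alpha-\alpha^{-1}(1-\alpha)^{2m-2}$. Take $m$ large and use $W\ge\alpha N$. The transposed statement is symmetric.

For (c), subtract $\lambda$ from both vectors. The left side becomes
\[
\norm{\sqrt d\circ x}^2+\norm{\sqrt e\circ z}^2-2\ip{\sqrt d\circ x}{N_0(\sqrt e\circ z)}\ge\bigl(1-(1-\alpha)^2\bigr)\norm{\sqrt d\circ x}^2\ge\alpha^2\norm x^2.\qedhere
\]
\end{proof}

Write the compact SVD of a matrix as $X=U\Sigma V^*=\sum_l\sigma_lu_lv_l^*$. Let $\xi_i^*$ and $\chi_j^*$ be the rows of $U$ and $V$, so that $X_{ij}=\xi_i^*\Sigma\chi_j$ and $\avg_i\xi_i\xi_i^*=\avg_j\chi_j\chi_j^*=I$. A \emph{section} of $W$ is the set of rows observed in a given column, or the set of columns observed in a given row.

\begin{definition}\label{def:rep}
The matrix $X$ is \textbf{$\varepsilon$-repetitive} for $W$ if
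\[
s_1\Bigl(\avg_i\mathbf 1_S(i)\,(\xi_i\xi_i^*-I)\Bigr)\le\varepsilon
\]
whenever the row set $S$ is an intersection of at most $1/\varepsilon$ sections, and the same holds for column sets with $\chi_j$ in place of $\xi_i$. A tensor is $\varepsilon$-repetitive if all its nonzero Fourier slices are.
\end{definition}

\noindent\textbf{Remark.} The condition involves only the row and column spaces of $X$. It places no restriction on the singular values, and it is unchanged when $U$ or $V$ is multiplied on the right by a unitary matrix.

\begin{lemma}\label{lem:ex}
Let $n=\min\{n_1,n_2\}$ and $n'=\max\{n_1,n_2\}$.

\textup{(a)} Suppose that $\cX$ is tiled by copies of one $p\times p\times n_3$ tensor, and that every section of $W$ is a union of at most $h$ intervals. If $n\ge hp/\varepsilon^2$, then $\cX$ is $\varepsilon$-repetitive.

\textup{(b)} Suppose that $\cX$ has tubal rank at most $r$, and that $|\xi_i|^2,|\chi_j|^2\le\mu r$ in every Fourier slice. Fix any $W$, and permute the rows and columns of $\cX$ uniformly at random. The result is $\varepsilon$-repetitive with probability at least
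\[
1-8n_3r^2(n'+1)^{1/\varepsilon}\exp\bigl(-n\varepsilon^2/(4\mu^2r^4)\bigr).
\]
\end{lemma}
\begin{proof}
In (a) the vectors $\xi_i$ are $p$-periodic, so $\xi_i\xi_i^*$ sums to $pI$ over any $p$ consecutive rows. An interval therefore contributes at most $p/n_1$, and $S$ consists of at most $h/\varepsilon$ intervals. Columns are treated in the same way.

In (b) each entry of $\xi_i\xi_i^*-I$ has average zero and modulus at most $\mu r$. Apply Hoeffding's inequality for sampling without replacement \cite{Hoe} to its real and imaginary parts, at level $\varepsilon/(\sqrt2r)$. Then take a union bound over the entries, the slices, the two sides and the at most $(n'+1)^{1/\varepsilon}$ sets $S$.
\end{proof}

\section{Proposed Algorithms}\label{sec:alg}
Given the observed part of $\cY=\cX+\cE$, the inpainting model minimizes $\frac12\norm{\cP_W(\cY-\,\cdot\,)}^2$ over tensors of tubal rank at most $r$. With unit step size, the ISTHT algorithm of \cite{GLMNQ} reads
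\begin{equation}\label{eq:istht}
\cX^0=0,\qquad \cX^{t+1}=\cH_r\bigl(\cX^t+\cP_W(\cY-\cX^t)\bigr).
\end{equation}
Algorithm~\ref{alg:rc} performs the same step, but raises the tubal rank gradually as in \cite{JN}.

\begin{algorithm}
\caption{ISTHT with Rank Continuation}\label{alg:rc}
\begin{algorithmic}
\State\textbf{Input:} data $\cP_W(\cY)$, tubal rank bound $r$, stage length $T$.
\State\textbf{Output:} $\cX^{rT}$.
\State\textbf{Initialize:} $\cX^0=0$.
\For{$k=1,\ldots,r$}
\For{$t=(k-1)T,\ldots,kT-1$}
\State $\cX^{t+1}=\cH_k\bigl(\cX^t+\cP_W(\cY-\cX^t)\bigr)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\cP_W$ commutes with the Fourier transform, both methods act on each Fourier slice separately. For a slice with data $\widetilde X=X+E$, the step is
\begin{equation}\label{eq:step}
Y^{t+1}=H_k\bigl(Z(Y^t)\bigr),\qquad Z(Y)=W\circ\widetilde X+(J-W)\circ Y.
\end{equation}
Put $F(Y)=\norm{W\circ(\widetilde X-Y)}^2$. As $\rank Y^t\le k$, the standard majorization argument \cite{SJ} gives
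\begin{equation}\label{eq:descent}
F(Y^{t+1})+\norm{(J-W)\circ(Y^{t+1}-Y^t)}^2=\norm{Z(Y^t)-Y^{t+1}}^2\le\norm{Z(Y^t)-Y^t}^2=F(Y^t).
\end{equation}
Summing \eqref{eq:descent} and applying the Cauchy--Schwarz inequality on the unobserved entries, we obtain
\begin{equation}\label{eq:drift}
\norm{Y^t-Y^{t'}}\le\bigl(2+\sqrt{t-t'}\bigr)\sqrt{F(Y^{t'})},\qquad t\ge t'.
\end{equation}

\section{Convergence Analysis}\label{sec:cnvg}
We first settle rank one and then reduce repetitive images to that case. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Tubal Rank One}
We start with a local estimate, valid in every rank.

\begin{lemma}\label{lem:local}
Let $X_*$ have rank $k$ and $s_k(X_*)=1$, and let $P,Q$ project onto its column and row spaces. Put $R=W\circ(\widetilde X-X_*)$ and $R_0=R-(I-P)R(I-Q)$. Suppose that $\Delta=Y-X_*$ satisfies $\norm{W\circ\Delta}^2\ge c_1\norm\Delta^2$ for some $c_1\in(0,1]$, and that $\norm\Delta,\norm R\le c_1/20$. Then
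\[
\norm{H_k(Z(Y))-X_*}\le(1-c_1/4)\norm\Delta+2\norm{R_0}.
\]
\end{lemma}
\begin{proof}
We have $Z(Y)=X_*+G$, where $G=(J-W)\circ\Delta+R$ and $\norm G\le c_1/10$. Let $Y'=H_k(Z(Y))=X_*+\Delta'$. Then $s_k(Y')\ge1/2$, and the discarded part $G-\Delta'$ has norm at most $\norm G$. Apply Lemma~\ref{lem:trunc}(a) to the triples $(A_1,A_2,Y)=(Y',G-\Delta',X_*)$ and $(X_*,R-R_0,Y')$. This gives
\[
\re\ip{\Delta'-G}{\Delta'}\le\norm G\norm{\Delta'}^2,\qquad \re\ip{R-R_0}{\Delta'}\le\tfrac12\norm R\norm{\Delta'}^2 .
\]
Adding the two inequalities, we get
\[
(1-c_1/8)\norm{\Delta'}^2\le\re\ip{(J-W)\circ\Delta+R_0}{\Delta'}\le\bigl(\sqrt{1-c_1}\,\norm\Delta+\norm{R_0}\bigr)\norm{\Delta'},
\]
and the claim follows.
\end{proof}

\begin{theorem}\label{thm:one}
Let $W$ be $\alpha$-connected and $\cE=0$. Suppose that every nonzero Fourier slice $X$ of $\cX$ has rank one and satisfies $\max|X_{ij}|\le\beta\min|X_{ij}|$. Then the iterates \eqref{eq:istht} with $r=1$ satisfy $\norm{\cX^t-\cX}\le Ce^{-ct}\norm\cX$, where $c$ and $C$ depend only on $\alpha$ and $\beta$.
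\end{theorem}
\begin{proof}
Fix a nonzero slice. The iteration commutes with scaling, and with multiplication of rows and columns by complex numbers of modulus one. We may therefore assume $1\le X_{ij}\le\beta$.

\emph{Positivity.} If $Y^{t-1}\ge0$, then $Z=Z(Y^{t-1})\ge W$. By Lemma~\ref{lem:mask}(b) and the Perron--Frobenius theorem, $Y^t=\lambda_tfg^*$ with positive unit vectors $f,g$ and $\lambda_t\ge s_1(W)\ge\alpha$. By induction this holds for all $t\ge1$. From \eqref{eq:descent} we have $F(Y^t)\le F(Y^1)\le F(0)-\lambda_1^2$. Hence
\[
2\beta\lambda_t(\avg f)(\avg g)\ge2\ip{W\circ X}{Y^t}\ge F(0)-F(Y^t)\ge\alpha^2 .
\]
Both averages are at most one, so both are at least $c/\lambda_t$. Now $f=\lambda_t^{-2m}(ZZ^*)^mf$, and similarly for $g$. Lemma~\ref{lem:mask}(b) yields the entrywise bounds
\begin{equation}\label{eq:harnack}
f,\,g\ge c\lambda_t^{-2m-1},\qquad Y^t\ge c\lambda_t^{-4m-1}.
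\end{equation}

\emph{Entropy.} For $y>0$ define
\[
\phi_{ij}(y)=y^2\log\frac{y}{X_{ij}}-\frac{y^2}2+\frac{X_{ij}^2}2,\qquad \Phi(Y)=\avg_{i,j}(1-W_{ij})\phi_{ij}(Y_{ij}).
\]
Then $\phi_{ij}'(y)=2y\log(y/X_{ij})$ and $\phi_{ij}''(y)=2\log(y/X_{ij})+2$. The inequalities $x\log x\ge x-1\ge\log x$ give
\begin{equation}\label{eq:phi}
\phi_{ij}(y)\ge\tfrac12(y-X_{ij})^2,\qquad \phi_{ij}'(y)(y-X_{ij})\ge2\min\{1,y/X_{ij}\}(y-X_{ij})^2 .
\end{equation}
Both $Y^{t+1}=\lambda_{t+1}fg^*$ and $X$ are positive and of rank one, so $Y^{t+1}_{ij}/X_{ij}=a_ib_j$ with $a,b>0$. The matrix
\[
\Gamma_{ij}=\phi_{ij}'(Y^{t+1}_{ij})=2\lambda_{t+1}f_ig_j(\log a_i+\log b_j)
\]
thus has the form $xg^*+fz^*$. Consequently it is orthogonal to the discarded part
\[
Z(Y^t)-Y^{t+1}=W\circ(X-Y^{t+1})+(J-W)\circ(Y^t-Y^{t+1}).
\]
Together with \eqref{eq:phi}, this says that
\begin{equation}\label{eq:diss}
\ip{\Gamma}{(J-W)\circ(Y^t-Y^{t+1})}=\ip{\Gamma}{W\circ(Y^{t+1}-X)}=:D_{t+1}\ge0 .
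\end{equation}

Fix $t_1$ and let $L=\max_{1\le t\le t_1}\lambda_t$. By \eqref{eq:harnack}, we have $\phi_{ij}''\ge-C\log(2+L)$ between $Y_{ij}^t$ and $Y_{ij}^{t+1}$ for $1\le t<t_1$. Taylor's theorem, \eqref{eq:diss} and \eqref{eq:descent} then give
\[
\Phi(Y^{t+1})+D_{t+1}\le\Phi(Y^t)+C\log(2+L)\bigl(F(Y^t)-F(Y^{t+1})\bigr).
\]
For the first iterate, $\lambda_1f=Z(0)g\le\beta$ and likewise $\lambda_1g\le\beta$. Thus $Y^1\le\beta^2/\alpha$ and $\Phi(Y^1)\le C$. Summation yields
\begin{equation}\label{eq:sum}
\Phi(Y^t)+\sum_{t'=2}^tD_{t'}\le C\log(2+L),\qquad 1\le t\le t_1 .
\end{equation}
By \eqref{eq:phi}, $\norm{Y^t-X}^2\le F(0)+2\Phi(Y^t)$. It follows that $L^2\le C\log(2+L)$, so $L\le C$ for every $t_1$. Now \eqref{eq:harnack} gives $f,g,Y^t\ge c$ for all $t\ge1$, and \eqref{eq:phi} gives $D_t\ge cF(Y^t)$. Since $F(Y^t)$ is nonincreasing, \eqref{eq:sum} implies $F(Y^t)\le C/t$.

\emph{Convergence.} Write $Y^t_{ij}/X_{ij}=a_ib_j$. By the previous step we can arrange that $a,b\ge c$ and $\norm a,\norm b\le C$. Lemma~\ref{lem:mask}(c) gives a scalar $\bar a\le C$ with
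\[
F(Y^t)\ge c\avg_{i,j}W_{ij}(a_i-1/b_j)^2\ge c\norm{a-\bar a}^2,
\]
and symmetrically $F(Y^t)\ge c\norm{b-\bar b}^2$. Hence $\norm{ab^*-\bar a\bar bJ}^2\le CF(Y^t)$. Restricting to the observed entries shows that $(\bar a\bar b-1)^2\le CF(Y^t)$. Therefore $\norm{Y^t-X}^2\le CF(Y^t)\le C/t$. After a bounded number of steps, Lemma~\ref{lem:local} applies to every iterate, with $R=0$ and after rescaling by $\norm X$. This gives the linear rate.
\end{proof}

The constant image plays a special role below. Its iterates are
\[
K_0=0,\qquad Z_t=W+(J-W)\circ K_t,\qquad K_{t+1}=H_1(Z_t).
\]

\begin{definition}
The \textbf{threshold} of the mask is $\theta(W)=\inf_{t\ge0}s_1(Z_t)/s_2(Z_t)$.
\end{definition}

\begin{corollary}\label{cor:const}
If $W$ is $\alpha$-connected, then, with constants depending only on $\alpha$,
\begin{enumerate}
\item[(a)] $\norm{K_t-J}\le Ce^{-ct}$;
\item[(b)] $s_2(Z_t)^2\le w-s_1(W)^2$ for $t\ge0$, and $s_1(Z_t)\ge s_1(W)+c(1-w)$ for $t\ge1$;
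\item[(c)] $\theta(W)\ge\max\{1+c,\sqrt{w/(1-w)}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:one}. By \eqref{eq:descent}, $s_2(Z_t)^2\le\norm{Z_t-K_{t+1}}^2\le\norm{W-K_1}^2=w-s_1(W)^2$. For the second bound in (b), test $Z_t$ against the top singular vectors of $W$. These vectors and $K_t$ are entrywise at least $c$ by the proof above. Part (b) and $s_1(W)\ge w$ give $\theta(W)^2\ge w/(1-w)$.

By (a), there is $t_0$ depending only on $\alpha$ with $s_1(Z_t)\ge2s_2(Z_t)$ for $t\ge t_0$. For $t<t_0$, the bound $\max K_{t+1}\le(\max Z_t)^2/\alpha$ shows that $Z_t$ is bounded entrywise, and hence so is its top left singular vector $f$. Lemma~\ref{lem:mask}(b) then gives $(Z_tZ_t^*)^m\ge c\,s_1(Z_t)^{2m}ff^*$. Doeblin's argument completes the proof.
\end{proof}

\subsection{Decoupling on Repetitive Tensors}
In this subsection we fix $\alpha$ and $r$, and consider an arbitrary \emph{sequence} of instances. Each consists of an $\alpha$-connected mask $W$ and the singular vector matrices $U,V$ of an $\varepsilon$-repetitive matrix of rank $r$, and $\varepsilon\to0$ along the sequence. The dimensions may vary. The symbol $o(1)$ refers to this limit, and for a matrix or vector it means that the norm tends to zero. Since the sequence is arbitrary, our estimates hold uniformly once $\varepsilon$ is small.

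Call a family of real vectors, drawn from all instances, \emph{tame} if for each $\delta>0$ there is an $m$ with the following property. Every member is entrywise within $\delta$ of a sum $\sum_Sc_S\mathbf 1_S$, where $\sum|c_S|\le m$ and each $S$ is an intersection of at most $m$ sections. The empty intersection is the whole index set. Uniformly over a tame family,
\begin{equation}\label{eq:tame}
\avg_if_i\,\xi_i\xi_i^*=(\avg_if_i)I+o(1),
\end{equation}
because the error is at most $(r+1)\delta+m\varepsilon$ in spectral norm when $m\le1/\varepsilon$. The same holds on the column side.

A sequence of matrices is tame if its rows and its columns form tame families. Tameness is preserved by sums, entrywise products, outer products, bounded scalar multiples and uniform limits. If $Z$ is tame and $g$ is real with bounded norm, then $Zg$ is tame. In particular, singular vectors of $Z$ are tame when their singular values stay away from zero. Starting from $W$ and $J$, we see that $K_t$ and $Z_t$ are tame for each fixed $t$. Approximating $x^{\pm1/2}$ by polynomials on $[\alpha,1]$ shows that $N_0$ is tame too.

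For a function $\Psi$ from the rows to $\mathbb{C}^{r\times r'}$, put $(\mathbf U\Psi)_i=\xi_i^*\Psi_i$. The adjoint is $(\mathbf U^*A)_i=\xi_iA_i$. Define $\mathbf V$ from the $\chi_j$ in the same way.

\begin{lemma}\label{lem:tame}
Let the matrices $Z,G_1,\ldots,G_r$ and the vector $f$ be tame.
\begin{enumerate}
\item[(a)] $\norm{Z\circ(USV^*)}^2=(\norm Z^2+o(1))|S|^2$, uniformly in $S\in\mathbb{C}^{r\times r}$.
\item[(b)] $(Z\circ u_lv_l^*)^*(f\circ u_{l'})=\delta_{ll'}(Z^*f)\circ v_l+o(1)$, and likewise with rows and columns exchanged.
\item[(c)] Let $L_1,\ldots,L_r$ be uniformly bounded real-linear maps on $\mathbb{C}^{r\times r'}$, where $r'\le r$, and let $\mathbf G=\sum_lG_l\otimes L_l$. Then $\norm{\mathbf U\mathbf G\mathbf V^*}_{\mathrm{op}}=\norm{\mathbf G}_{\mathrm{op}}+o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The left side of (a) is $\avg_{i,j}Z_{ij}^2\,\xi_i^*S\chi_j\chi_j^*S^*\xi_i$. Apply \eqref{eq:tame} first in $j$ and then in $i$. Part (b) is \eqref{eq:tame} for the vectors $(Z_{ij}f_i)_i$.

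In (c), regard all spaces as real Hilbert spaces. The kernel of $\mathbf G^*(\mathbf U^*\mathbf U-I)\mathbf G$ at $(j,j')$ is
\[
\sum_{l,l'}L_l^*\Bigl[\avg_i(G_l)_{ij}(G_{l'})_{ij'}(\xi_i\xi_i^*-I)\Bigr]L_{l'},
\]
which is uniformly $o(1)$. Since $\avg_j|\chi_j|^2=r$, its product with $\mathbf V$ on the left and $\mathbf V^*$ on the right has norm $o(1)$. Hence $\norm{\mathbf U\mathbf G\mathbf V^*}_{\mathrm{op}}^2=\norm{\mathbf G\mathbf V^*}_{\mathrm{op}}^2+o(1)$. In the same way $\mathbf G(\mathbf V^*\mathbf V-I)\mathbf G^*=o(1)$, which proves (c).
\end{proof}

The next lemma says that truncation treats $\sum_lG_l\circ u_lv_l^*$ as the direct sum of the $G_l$.

\begin{lemma}\label{lem:split}
For $1\le l\le r$, let $G_l$ be tame and $k_l\ge0$, or else let $G_l$ be an arbitrary positive multiple of $J$ and $k_l=1$. Put $k=\sum k_l\le r$. Call the first $k_l$ singular values of $G_l$ kept and the others discarded. Suppose that for a fixed $\eta>0$ and some $\lambda\ge\eta$, all kept values are at least $\lambda$ and all discarded values are at most $(1-\eta)\lambda$. Then
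\[
H_k\Bigl(\sum_lG_l\circ u_lv_l^*+o(1)\Bigr)=\sum_lH_{k_l}(G_l)\circ u_lv_l^*+o(1).
\]
\end{lemma}
\begin{proof}
We may assume $k\ge1$. Let $A_1$ be the sum on the right. It has $k$ terms $s\,(f\circ u_l)(g\circ v_l)^*$, where $(s,f,g)$ runs over the kept singular triples of the $G_l$. The vectors $f,g$ are tame. By \eqref{eq:tame}, the vectors $f\circ u_l$ have Gram matrix $I+o(1)$, and so do the vectors $g\circ v_l$. Thus $s_k(A_1)\ge(1-o(1))\lambda$.

The matrices $G_l'=G_l-H_{k_l}(G_l)$ are tame. Let $A_2'=\sum_lG_l'\circ u_lv_l^*$. Lemma~\ref{lem:tame}(c), with $r'=1$ and the coordinate projections as $L_l$, gives $s_1(A_2')\le(1-\eta)\lambda+o(1)$. Lemma~\ref{lem:tame}(b) gives $A_2'^*(f\circ u_l)=o(1)$ and $A_2'(g\circ v_l)=o(1)$ for every kept triple. Hence $A_2'=A_2+o(1)$, where $A_2$ is the compression of $A_2'$ to the orthogonal complements of the column and row spaces of $A_1$. Now apply Lemma~\ref{lem:trunc}(b).
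\end{proof}

Lemma~\ref{lem:split} controls any bounded number of iterations. For longer times, we show that near a best rank-$k$ approximation the observed error controls the error on the whole image.

\begin{lemma}\label{lem:lower}
There are $\delta_0,c>0$, depending only on $\alpha$ and $r$, with the following property. Let $X=U\Sigma V^*$, where $\Sigma\in\mathbb{C}^{r\times r}$ is any matrix with $\sigma_k>0$. If $\rank Y\le k$ and $\norm{X-Y}^2\le\tau_k+\delta_0^2\sigma_k^2$, then some $M$ of rank $k$ satisfies
\[
\norm{W\circ(X-Y)}^2\ge w|\Sigma-M|^2+c\norm{Y-UMV^*}^2-o(1)\norm{X-Y}^2 .
\]
\end{lemma}
\begin{proof}
Scale so that $\sigma_k=1$, and hence $\tau_k\le r$. Let $UM_*V^*$ be the orthogonal projection of $Y$ onto the matrices $USV^*$. Then $\rank M_*\le k$ and
\begin{equation}\label{eq:pyth}
\norm{X-Y}^2=|\Sigma-M_*|^2+y^2,\qquad y=\norm{Y-UM_*V^*},
\end{equation}
so $y\le\delta_0$.

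Let $\Pi_1$ project onto the range of $U$, orthogonally for the weights $d_i$. Let $\Pi_2$ project onto the range of $V$, orthogonally for the weights $e_j$. Both have norm at most $\alpha^{-1/2}$. Splitting $Y$ by $\Pi_1,I-\Pi_1$ on the left and by $\Pi_2^*,I-\Pi_2^*$ on the right gives
\begin{equation}\label{eq:decomp}
Y=UMV^*+AV^*+UB^*+G,\qquad \avg_id_i\xi_iA_i=0,\qquad\avg_je_j\chi_jB_j=0 .
\end{equation}
Here $A_i,B_j$ are the rows of $A,B$, and $G=(I-\Pi_1)Y(I-\Pi_2)^*$. Put
\[
S=\Sigma-M,\qquad \rho^2=\avg_id_i|A_i|^2+\avg_je_j|B_j|^2 .
\]
The projections fix $UM_*V^*$, so $|M-M_*|+\rho\le Cy$. It follows that $|S|+\rho\le C\norm{X-Y}$ and $|S|^2\le\tau_k+C\delta_0$. In the notation of Lemma~\ref{lem:near},
\begin{equation}\label{eq:core}
s_k(M)\ge1-C\sqrt{\delta_0},\qquad |S-S_\perp|\le C\sqrt{\delta_0},\qquad s_1(S_\perp)\le1+C\sqrt{\delta_0}.
\end{equation}
For small $\delta_0$ we thus have $\rank M=\rank Y=k$. This forces $A=AQ$, $B=BP$ and $G=AM^\dagger B^*$. In particular $\norm G\le C\delta_0\rho$.

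We now expand $\norm{W\circ(USV^*-AV^*-UB^*-G)}^2$. Lemma~\ref{lem:tame}(a) gives $\norm{W\circ USV^*}^2=(w+o(1))|S|^2$. By \eqref{eq:tame}, we have $\avg_jW_{ij}\chi_j\chi_j^*=d_iI+o(1)$ uniformly in $i$, and similarly for columns. Therefore
\[
\norm{W\circ AV^*}^2+\norm{W\circ UB^*}^2=(1+o(1))\rho^2 .
\]
The same identities and the orthogonality in \eqref{eq:decomp} show that $\ip{W\circ USV^*}{AV^*+UB^*}=o(1)|S|\rho$. The cross term between $G$ and $AV^*+UB^*$ is at most $C\delta_0\rho^2$ in modulus, and $\norm{W\circ G}^2\ge0$. The two remaining terms are
\begin{equation}\label{eq:cross}
2\re\ip{W\circ AV^*}{UB^*}-2\re\ip{W\circ USV^*}{G}=2\avg_{i,j}W_{ij}\,\mathfrak b(\xi_iA_i,\chi_jB_j),
\end{equation}
where $\mathfrak b$ is the real bilinear form on $\mathbb{C}^{r\times r}$ given by
\[
\mathfrak b(\hat A,\hat B)=\re\tr(P\hat AQ\hat B)-\re\tr(S^*\hat AM^\dagger\hat B^*).
\]
By \eqref{eq:core} and the Cauchy--Schwarz inequality,
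\begin{align*}
|\mathfrak b(\hat A,\hat B)|&\le|P\hat A||Q\hat B|+|(I-P)\hat A||(I-Q)\hat B|+C\sqrt{\delta_0}\,|\hat A||\hat B|\\
&\le(1+C\sqrt{\delta_0})|\hat A||\hat B| .
\end{align*}
So $\mathfrak b$ is represented by a real-linear map $L$ of norm at most $1+C\sqrt{\delta_0}$.

By \eqref{eq:decomp}, we may replace $W_{ij}$ in \eqref{eq:cross} by $W_{ij}-d_ie_j/w=\sqrt{d_ie_j}\,(N_0)_{ij}$. Apply Lemma~\ref{lem:tame}(c) to $N_0\otimes L$ and the functions $\sqrt{d_i}A_i$ and $\sqrt{e_j}B_j$. It bounds the modulus of \eqref{eq:cross} by $\bigl((1-\alpha)(1+C\sqrt{\delta_0})+o(1)\bigr)\rho^2$. For small $\delta_0$, the terms add up to at least
\[
w|S|^2+\tfrac{\alpha}{2}\rho^2-o(1)\norm{X-Y}^2 .
\]
Since $\norm{Y-UMV^*}\le C\rho$, the proof is complete.
\end{proof}

\noindent\textbf{Remark.} When $\Sigma$ has rank $k$, Lemma~\ref{lem:lower} supplies the inequality $\norm{W\circ\Delta}^2\ge c_1\norm\Delta^2$ needed in Lemma~\ref{lem:local}. Iterating that lemma gives constants $c_0,C_0,\delta_1$, depending only on $\alpha$ and $r$, with the following property. Let $\varepsilon$ be small, let $X_*=USV^*$ have rank $k$, and let $\rank Y^0\le k$. If $\norm{Y^0-X_*}$ and $\norm R$ are at most $\delta_1s_k(X_*)$, then the rank-$k$ iterates satisfy
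\begin{equation}\label{eq:basin}
\norm{Y^t-X_*}\le e^{-c_0t}\norm{Y^0-X_*}+C_0\norm{R_0},\qquad t\ge0 .
\end{equation}
We take $C_0\ge1$.

\subsection{Fixed Tubal Rank}
\begin{theorem}\label{thm:fixed}
Given $\alpha,r,\kappa$ and $\eta>0$, there are $\varepsilon,c,C>0$ such that the following holds. Let $W$ be $\alpha$-connected with $\kappa\le(1-\eta)\theta(W)$, let $\cX$ be $\varepsilon$-repetitive, and let $\cE=0$. If every nonzero Fourier slice has rank $r$ and $\sigma_1/\sigma_r\le\kappa$, then the iterates \eqref{eq:istht} satisfy
\[
\norm{\cX^t-\cX}\le Ce^{-ct}\norm\cX .
\]
\end{theorem}
\begin{proof}
Fix a nonzero slice, scale it so that $\sigma_r=1$, and let $\varepsilon\to0$. We claim that $Y^t=K_t\circ X+o(1)$ for each fixed $t$. This is clear for $t=0$. If it holds at time $t$, then $Z(Y^t)=\sum_l\sigma_lZ_t\circ u_lv_l^*+o(1)$. Take every $k_l=1$ in Lemma~\ref{lem:split}. The kept values are at least $s_1(Z_t)\ge\alpha$, and the discarded ones are at most $\kappa s_2(Z_t)\le(1-\eta)s_1(Z_t)$. So the claim holds at time $t+1$.

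Lemma~\ref{lem:tame}(a) now gives $\norm{Y^t-X}\le\kappa\sqrt r\,\norm{K_t-J}+o(1)$. By Corollary~\ref{cor:const}(a), this is below $\delta_1$ at some bounded time, provided that $\varepsilon$ is small. Use \eqref{eq:drift} before that time and \eqref{eq:basin} with $R=0$ after it.
\end{proof}

\subsection{Rank Continuation}
We now remove all conditions on the singular values. The key step is that one stage turns a nearly best approximation of rank $k-1$ into a nearly best approximation of rank $k$. Write $\nu=\norm{W\circ E}$ for the noise level in a slice.

\begin{lemma}\label{lem:stage}
Given $\alpha,r$ and $\delta>0$, there are $\delta'\in(0,1]$, $\varepsilon>0$ and $T_0$ such that the following holds. Let $W$ be $\alpha$-connected, let $X$ be $\varepsilon$-repetitive, and let $1\le k\le\rank X\le r$. Suppose that
\begin{equation}\label{eq:good}
\rank Y^0\le k-1,\qquad \norm{X-Y^0}^2\le\tau_{k-1}+(\delta'\sigma_k)^2,\qquad \nu\le\delta'\sigma_k .
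\end{equation}
Then for all $T\ge T_0$, the rank-$k$ iterates \eqref{eq:step} satisfy
\[
\norm{X-Y^T}\le(1+\delta)\sqrt{\tau_k}+C_0\nu+e^{-c_0(T-T_0)}\sigma_k .
\]
\end{lemma}
\begin{proof}
Suppose not. Then there is a sequence of counterexamples with $\delta'\to0$, $\varepsilon\to0$ and $T\ge T_0\to\infty$. Scale so that $\sigma_k=1$. After passing to a subsequence, $k$ and $\rank X$ are constant, and $w$ and the $\sigma_l$ with $l>k$ converge. The values $\sigma_l$ with $l<k$ may be unbounded. Put $\psi(Y)=\norm{X-Y}^2-\tau_k$.

We will use the following consequence of \eqref{eq:pyth} and Lemma~\ref{lem:near}. If $\rank Y\le k'$ and $\norm{X-Y}^2\le\tau_{k'}+o(1)$, then, after multiplying $U$ and $V$ by suitable unitary matrices,
\begin{equation}\label{eq:align}
X=\sum_l\sigma_lu_lv_l^*+o(1),\qquad Y=\sum_{l\le k'}\sigma_lu_lv_l^*+o(1).
\end{equation}
Since $\nu=o(1)$, this implies
\begin{equation}\label{eq:Zalign}
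Z(Y)=\sum_{l\le k'}\sigma_lu_lv_l^*+\sum_{l>k'}\sigma_lW\circ u_lv_l^*+o(1).
\end{equation}
If $w\to1$ and $k'\in\{k-1,k\}$, then Lemma~\ref{lem:tame}(a) applied to $J-W$ gives $Z(Y)=X+o(1)$. As $H_k$ gives a best approximation, it follows that
\begin{equation}\label{eq:full}
\psi\bigl(H_k(Z(Y))\bigr)=o(1)\qquad\text{when }w\to1 .
\end{equation}

\emph{Step 1: there are times $t_*\le T_0$ with $\psi(Y^{t_*})=o(1)$.} If $w\to1$, take $t_*=1$ by \eqref{eq:full}. Otherwise $s_1(W)\le\sqrt w$ stays away from $1$. Apply \eqref{eq:align} to $Y^0$ with $k'=k-1$, and put $Y_\circ=\sum_{l<k}\sigma_lu_lv_l^*$. We show that, after one more change of basis,
\begin{equation}\label{eq:track}
Y^t=Y_\circ+K_t\circ u_kv_k^*+o(1)\qquad\text{for each fixed }t\ge1 .
\end{equation}

Let $\sigma_k,\ldots,\sigma_{k''}$ be those $\sigma_l$ with $l\ge k$ that tend to $1$, and let $U',V'$ consist of the corresponding columns. Write $K_1=s_1(W)fg^*$. Take the truncations $H_{k-1},H_k,H_{k''}$ of $Z(Y^0)$ from one SVD. By \eqref{eq:Zalign} and Corollary~\ref{cor:const}(c), Lemma~\ref{lem:split} applies at the ranks $k-1$ and $k''$. It gives $H_{k-1}(Z(Y^0))=Y_\circ+o(1)$ and
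\[
B:=H_{k''}(Z(Y^0))-H_{k-1}(Z(Y^0))=s_1(W)(f\circ U')(g\circ V')^*+o(1),
\]
where $f$ and $g$ multiply each column entrywise. The columns of $f\circ U'$ and of $g\circ V'$ are orthonormal up to $o(1)$. Hence any top right singular vector of $B$ equals $(g\circ V')z+o(1)$ for a unit vector $z$, and
\[
Y^1=H_{k-1}(Z(Y^0))+H_1(B)=Y_\circ+K_1\circ(U'z)(V'z)^*+o(1).
\]
Multiply both $U'$ and $V'$ by a unitary matrix with first column $z$. This preserves \eqref{eq:align} and proves \eqref{eq:track} for $t=1$.

If \eqref{eq:track} holds at a time $t\ge1$, then
\[
Z(Y^t)=Y_\circ+Z_t\circ u_kv_k^*+\sum_{l>k}\sigma_lW\circ u_lv_l^*+o(1).
\]
Keep $Y_\circ$ and the top singular value of $Z_t$. The kept values are at least $\min\{1,s_1(Z_t)\}$, and the discarded ones are at most $\max\{s_2(Z_t),s_1(W)\}$. Corollary~\ref{cor:const}(b,c) gives a fixed relative gap between these two numbers. Lemma~\ref{lem:split} then gives \eqref{eq:track} at time $t+1$.

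By Lemma~\ref{lem:tame}(a) and Corollary~\ref{cor:const}(a), it follows that $\norm{X-Y^t}\le\sqrt{\tau_k}+Ce^{-ct}+o(1)$ for each fixed $t$. Letting $t_*\to\infty$ slowly enough proves Step 1.

\emph{Step 2: the case $\tau_k\to0$.} Return to the original SVD of $X$, and let $X_*=H_k(X)$. Both $\norm{Y^{t_*}-X_*}$ and $\norm R$ are $o(1)$. Lemma~\ref{lem:tame}(b) with $f=1$ gives $\norm{R_0}\le\nu+o(1)\sqrt{\tau_k}$. By \eqref{eq:basin},
\[
\norm{X-Y^T}\le(1+o(1))\sqrt{\tau_k}+C_0\nu+o(1)e^{-c_0(T-T_0)} .
\]
This contradicts the choice of the sequence.

\emph{Step 3: the case where $\tau_k$ has a positive limit.} By \eqref{eq:align} with $k'=k$ and Lemma~\ref{lem:tame}(a), we have $F(Y^{t_*})=w\tau_k+o(1)$. Since $F$ is nonincreasing and $\nu=o(1)$,
\begin{equation}\label{eq:cap}
\norm{W\circ(X-Y^t)}^2\le w\tau_k+o(1)\qquad\text{uniformly in }t\ge t_* .
\end{equation}
For any choice of times $t\ge t_*$, we claim that
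\[
\text{(i) }\ \psi(Y^t)\le\delta_0^2\ \Longrightarrow\ \psi(Y^t)=o(1),\qquad\text{(ii) }\ \psi(Y^t)=o(1)\ \Longrightarrow\ \psi(Y^{t+1})=o(1).
\]
For (i), compare Lemma~\ref{lem:lower} with \eqref{eq:cap}. As $|\Sigma-M|^2\ge\tau_k$, we must have $|\Sigma-M|^2=\tau_k+o(1)$ and $Y^t=UMV^*+o(1)$. For (ii), use \eqref{eq:full} if $w\to1$. Otherwise apply Lemma~\ref{lem:split} to \eqref{eq:Zalign} with $k'=k$. The kept values are at least $1$ and the discarded ones are at most $\sqrt w$, so $Y^{t+1}=Y^t+o(1)$.

Suppose that infinitely many instances had a first time $t+1>t_*$ with $\psi(Y^{t+1})>\delta_0^2$. Then (i) and (ii) at time $t$ would give a contradiction. Hence eventually $\psi(Y^T)\le\delta_0^2$, and (i) yields $\psi(Y^T)=o(1)$. Thus $\norm{X-Y^T}=(1+o(1))\sqrt{\tau_k}$, which is again a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Given $\alpha,r$ and $\delta>0$, there are $\varepsilon,c,C>0$ such that the following holds. Let $W$ be $\alpha$-connected, let $\cX$ be $\varepsilon$-repetitive with tubal rank at most $r$, and let $\cE$ be arbitrary. Then for all $T\ge1$ and $1\le k\le r$, the iterates of Algorithm~\ref{alg:rc} satisfy
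\[
\norm{\cX^{kT}-\cX}\le(1+\delta)\norm{\cX-\cH_k(\cX)}+Ce^{-cT}\norm\cX+C\sqrt T\,\norm{\cP_W(\cE)} .
\]
The first term vanishes for the output $\cX^{rT}$.
\end{theorem}
\begin{proof}
By Parseval's identity and Minkowski's inequality, it suffices to prove the bound for one Fourier slice $X$. Choose tolerances backwards, starting from $\gamma_r=\min\{\delta,1\}$. Given $\gamma_k$, let $\gamma_k'$ be the number $\delta'$ that Lemma~\ref{lem:stage} provides for it, and put $\gamma_{k-1}=\min\{\delta,(\gamma_k')^2/(8r)\}$. Take the smallest $\varepsilon$ and the largest $T_0$ from these $r$ applications. For $T<T_0$ the result follows from \eqref{eq:drift} with $t'=0$. So let $T\ge T_0$, and put
\[
b=C_0\nu+e^{-c_0(T-T_0)}\norm X .
\]

Call stage $k$ \emph{good} if $\sigma_k>0$ and \eqref{eq:good} holds at its start with $\delta'=\gamma_k'$. At the end of a good stage the error is at most $(1+\gamma_k)\sqrt{\tau_k}+b$, as required.

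Now let $k$ be the first stage that is not good, if there is one. We claim that the error at its start is at most $Cb$. If $k=1$, then either $X=0$ or $\sigma_1<\nu/\gamma_1'$, and the claim holds. If $k>1$, this error is at most $(1+\gamma_{k-1})\sqrt{\tau_{k-1}}+b$, where $\sigma_k^2\le\tau_{k-1}\le r\sigma_k^2$. Suppose that $b<\gamma_{k-1}\sigma_k$. Then $\nu\le\gamma_k'\sigma_k$, and the squared error is at most
\[
(1+2\gamma_{k-1})^2\tau_{k-1}\le\tau_{k-1}+8r\gamma_{k-1}\sigma_k^2\le\tau_{k-1}+(\gamma_k'\sigma_k)^2 .
\]
Stage $k$ would then be good. Hence $\sigma_k\le b/\gamma_{k-1}$, which proves the claim.

By \eqref{eq:drift}, every later iterate has error at most $C\sqrt T\,b$. Since $\sqrt Te^{-c_0T}\le Ce^{-c_0T/2}$, the proof is complete.
\end{proof}

Combining Theorem~\ref{thm:main} with Lemma~\ref{lem:ex} gives the following guarantee.

\begin{corollary}\label{cor:main}
Fix $\alpha$ and $r$. Let $W$ be any $\alpha$-connected $n\times n$ mask, let $\cX$ have tubal rank at most $r$, and let $\cE=0$. For every $\eta\in(0,1/2)$, Algorithm~\ref{alg:rc} with $T=O(\log(1/\eta))$ has relative error at most $\eta$ in each of the following cases. All constants depend only on $\alpha$ and $r$.
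\begin{enumerate}
\item[(a)] The image is tiled by a $p\times p$ pattern, every section of $W$ has at most $h$ intervals, and $n\ge Chp$.
\item[(b)] The image has incoherence $\mu$ as in Lemma~\ref{lem:ex}, its rows and columns are in uniformly random order, and $n\ge C\mu^2\log(2nn_3)$. Here the conclusion holds with probability at least $1-e^{-cn/\mu^2}$.
\end{enumerate}
\end{corollary}

\section{Color Image Inpainting with a Rectangular Hole}\label{sec:rect}
In this section the hole is a rectangle that meets a fraction $p$ of the rows and a fraction $q$ of the columns, where $0<p,q<1$. It divides the image into four blocks. A matrix is $0$-repetitive exactly when $\xi_i\xi_i^*$ averages to $I$ over the rows of the hole and $\chi_j\chi_j^*$ averages to $I$ over its columns. An example is a periodic image whose hole is a union of whole tiles.

In that case the decoupling is exact. If each $G_l$ is constant on the four blocks, then $G_l\circ u_lv_l^*$ has the same singular values as $G_l$, and these matrices have mutually orthogonal column spaces and row spaces.

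\begin{theorem}\label{thm:rect}
For a rectangular hole, $\theta=\theta(W)$ is the root larger than one of
\begin{equation}\label{eq:theta}
\theta+\frac1\theta=\frac{1-pq}{\sqrt{pq(1-p)(1-q)}} .
\end{equation}
Let $Y^t$ be the iterates \eqref{eq:istht} in a noiseless Fourier slice $X$.

\textup{(a)} Let $X_0$ be $0$-repetitive of rank $r$, with singular values satisfying $\sigma_1/\sigma_r>\theta$. Assume that its first truncation has no tie, that is, $\eta=1-s_{r+1}(W\circ X_0)/s_r(W\circ X_0)>0$. Then for every $X$ and every $t\ge1$,
\[
\norm{Y^t-X}\ge\sqrt{pq}\,\sigma_1-2(4/\eta)^t\norm{X-X_0}.
\]
In particular, ISTHT never recovers $X_0$.

\textup{(b)} For every $X$ and every $t$, we have $\norm{(J-W)\circ Y^t}\le\sqrt t\,\norm{X-H_{\lfloor r/2\rfloor}(X)}$.
\end{theorem}
\begin{proof}
For $z\in[0,1]$, the matrix $W+z(J-W)$ has the same nonzero singular values as
\begin{equation}\label{eq:two}
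\begin{bmatrix}\sqrt{(1-p)(1-q)}&\sqrt{(1-p)q}\\ \sqrt{p(1-q)}&z\sqrt{pq}\end{bmatrix}.
\end{equation}
In particular $W$ has rank two, so Corollary~\ref{cor:const}(b) gives
\begin{equation}\label{eq:mono}
s_1(Z_t)\ge s_1(W),\qquad s_2(Z_t)\le s_2(W).
\end{equation}
Thus $\theta=s_1(W)/s_2(W)$. Dividing the squared Frobenius norm of \eqref{eq:two} at $z=0$ by the modulus of its determinant gives \eqref{eq:theta}.

For (a), first take $X=X_0$. The first truncation keeps the $r$ largest of the numbers $\sigma_ls_1(W)$ and $\sigma_ls_2(W)$. Let $k_l\in\{0,1,2\}$ be how many it keeps for the index $l$. If $k_1<2$, then no $\sigma_ls_2(W)$ is kept, so $\sigma_rs_1(W)$ is kept. This is impossible because $\sigma_1s_2(W)>\sigma_rs_1(W)$. Hence $k_1=2$.

We claim that for all $t\ge1$ the iterate is $\sum_l\sigma_lG_l\circ u_lv_l^*$, where $G_l$ equals $0$, $K_t$ or $W$ according as $k_l$ equals $0$, $1$ or $2$. Indeed, the next matrix to be truncated then has the components $\sigma_lW$, $\sigma_lZ_t$ or $\sigma_lW$, respectively. By \eqref{eq:mono}, no kept value falls below its initial size and no discarded value exceeds its initial size. The same $k_l$ are therefore selected, with relative gap at least $\eta$, and the claim follows by induction. The first component alone contributes the error $\sigma_1\norm{J-W}=\sigma_1\sqrt{pq}$.

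For general $X$, let $a_t$ be the distance between the $t$-th iterates for $X$ and for $X_0$. Lemma~\ref{lem:trunc}(b) gives $a_{t+1}\le(2/\eta)(a_t+\norm{X-X_0})$. Hence $a_t\le(4/\eta)^t\norm{X-X_0}$, which proves (a).

For (b), the matrix $W\circ H_{\lfloor r/2\rfloor}(X)$ has rank at most $r$. Therefore $\norm{Z(0)-Y^1}\le\norm{X-H_{\lfloor r/2\rfloor}(X)}$. By \eqref{eq:descent}, the sum of $\norm{(J-W)\circ(Y^{t+1}-Y^t)}^2$ over all $t\ge0$ is at most $\norm{Z(0)-Y^1}^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\noindent\textbf{Remark.} Part (a) shows that the threshold in Theorem~\ref{thm:fixed} cannot be raised for rectangles. Just above it, an image at distance $\zeta$ from $X_0$ already has a swamp of at least order $\log(1/\zeta)$ iterations. Part (b) shows that the swamp also grows with the condition number. If $r=2$ and the hole contains a fixed fraction of the energy of $X$, then halving the error in the hole takes at least order $(\sigma_1/\sigma_2)^2$ iterations. On repetitive images, Algorithm~\ref{alg:rc} has neither delay.

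\begin{theorem}\label{thm:tnn}
Let $p+q>1$, and let $\cX\ne0$ be $\varepsilon$-repetitive with tubal rank at most $r$. If $\varepsilon$ is small enough in terms of $p,q,r$, then $\cX$ does not minimize the tensor nuclear norm among the tensors that agree with it on the observed pixels.
\end{theorem}
\begin{proof}
The tensor nuclear norm is a multiple of the sum of the nuclear norms $\norm\cdot_*$ of the Fourier slices. Put $a=\sqrt{(1-p)(1-q)}$ and $b=\sqrt{pq}$, so that $a<b$. Multiplying the pixels in the hole by $z=a/b$ preserves the data. It replaces each slice $X$ by $G\circ X$, where $G=W+z(J-W)$. By \eqref{eq:two},
\[
\norm G_*^2=1-b^2+z^2b^2+2ab(1-z)=1-(b-a)^2<1 .
\]
If $X$ is $0$-repetitive, then $\norm{G\circ X}_*=\norm G_*\norm X_*$. In general, multiply each of the two row blocks of $U$ and of $V$ by the inverse square root of its averaged Gram matrix. This produces a $0$-repetitive matrix within $C\varepsilon\norm X$ of $X$. Since all ranks are bounded, $\norm{G\circ X}_*\le(\norm G_*+C\varepsilon)\norm X_*$. For small $\varepsilon$ this is less than $\norm X_*$ on every nonzero slice.
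\end{proof}

For a square hole, \eqref{eq:theta} becomes $\theta+1/\theta=1+1/p$. The checkerboard experiment in \cite{GLMNQ} has $p=5/8$. This gives $\theta\approx2.13$ and lies in the range of Theorem~\ref{thm:tnn}. The facade experiment has $p=2/5$ and $\theta\approx3.19$. A repetitive image whose strongest pattern exceeds its weakest by more than this modest factor is therefore subject to a swamp. We have not computed the spectra of the two test images, so this is offered as a likely explanation of the reported behavior.

\section{Conclusion}\label{sec:con}
We have shown that singular tube hard thresholding, started from zero, fills large holes of arbitrary shape in repetitive images, including holes on which nuclear norm minimization fails. At a fixed tubal rank it converges linearly below a threshold on the condition number, and this threshold is sharp for rectangles. With rank continuation it converges at a rate independent of the singular values, needs only an upper bound on the tubal rank, and is stable under noise.

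The constants in Theorems~\ref{thm:fixed} and~\ref{thm:main} come from limiting arguments, and we have not made their dependence on $\alpha$ and $r$ explicit. The results concern unit step size and masks that remove whole pixels, and they are uniform only for masks of positive density. It also remains open whether the fixed-rank algorithm, applied to a generic image above the threshold, eventually leaves the swamp toward the correct solution.

\begin{thebibliography}{99}
\bibitem{BN} J. Bai and S. Ng, Matrix completion, counterfactuals, and factor analysis of missing data, \emph{J. Amer. Statist. Assoc.} 116 (2021).
\bibitem{BH} R. F. Barber and W. Ha, Gradient descent with non-convex constraints: local concavity determines convergence, \emph{Inf. Inference} 7 (2018).
\bibitem{BJ} S. Bhojanapalli and P. Jain, Universal matrix completion, \emph{ICML} (2014), arXiv:1402.2324.
\bibitem{Cha} S. Chatterjee, A deterministic theory of low rank matrix completion, \emph{IEEE Trans. Inform. Theory} 66 (2020), arXiv:1910.01079.
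\bibitem{CD} A. Cosse and L. Demanet, Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation, arXiv:1801.00368.
\bibitem{DC} L. Ding and Y. Chen, Leave-one-out approach for matrix completion: primal and dual analysis, \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{FNPPW} S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters, Weighted matrix completion from non-random, non-uniform sampling patterns, arXiv:1910.13986.
\bibitem{GJJV} D. Garamv\"olgyi, B. Jackson, T. Jord\'an and S. Vill\'anyi, Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs, arXiv:2511.00298.
\bibitem{GLMNQ} R. Grotheer, S. Li, A. Ma, D. Needell and J. Qin, Iterative singular tube hard thresholding algorithms for tensor recovery, arXiv:2304.04860.
\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).
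\bibitem{JN} P. Jain and P. Netrapalli, Fast exact matrix completion with finite samples, \emph{COLT} (2015).
\bibitem{KM} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011).
\bibitem{LMSH} H. Lee, R. Mazumder, Q. Song and J. Honorio, Matrix completion from general deterministic sampling patterns, arXiv:2306.02283.
\bibitem{LAAW} X.-Y. Liu, S. Aeron, V. Aggarwal and X. Wang, Low-tubal-rank tensor completion using alternating minimization, arXiv:1610.01690.
\bibitem{MOSS} Y. Ma, A. Olshevsky, C. Szepesv\'ari and V. Saligrama, Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers, \emph{ICML} (2018).
\bibitem{SJ} N. Srebro and T. Jaakkola, Weighted low-rank approximations, \emph{ICML} (2003).
\bibitem{VCR} T. Vu, E. Chunikhina and R. Raich, On asymptotic linear convergence rate of iterative hard thresholding for matrix completion, arXiv:2112.14733.
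\bibitem{XP} R. Xiong and M. Pelger, Large dimensional latent factor modeling with missing observations and applications to causal inference, \emph{J. Econometrics} 233 (2023).
\bibitem{ZA} Z. Zhang and S. Aeron, Exact tensor completion using t-SVD, \emph{IEEE Trans. Signal Process.} 65 (2017).
\bibitem{ZWS} Z. Zhu, T. Wang and R. J. Samworth, High-dimensional principal component analysis with heterogeneous missingness, \emph{J. R. Stat. Soc. Ser. B} 84 (2022).
\end{thebibliography}

\end{document}
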